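# Learning structured data from unspecific reinforcement at the optimal on-line rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Association-Reinforcement-Hebb rule, with both of its amplitudes tuned, learns structured data from every initial condition with a generalization error of order $1/\alpha$, in place of the $1/\sqrt\alpha$ known so far. We also determine the best possible coefficient. If the amplitudes may depend on the student's own local field, the coefficient can be brought arbitrarily close to that of the best Hebb-type rule whose teacher corrects every single answer.

## 1 Introduction

A learner is often told only how well it did on a whole series of decisions. One may ask whether an elementary synaptic mechanism can learn from such a signal, and how many examples the missing detail costs.

The Association-Reinforcement (AR) Hebb rule of Kühn and Stamatescu [2] is such a mechanism. A perceptron with $N$ inputs answers $L$ patterns, strengthening each of its own answers. It then weakens all of them in proportion to its average error. For isotropic patterns and fixed parameters, the generalization error $\epsilon_g$ after $\alpha N$ examples falls at best as $\alpha^{-1/2}$. The optimal control of the parameters was left open in [2].

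Biehl, Kühn and Stamatescu [1] considered two Gaussian clusters with centres $\pm m\mathbf C$, where the unit vector $\mathbf C$ has overlap $\eta$ with the teacher. They lowered the ratio of the two amplitudes as $\lambda=\lambda_0/\sqrt\alpha$. From an asymptotic solution of the large-$N$ flow equations and from simulations they obtained $\epsilon_g\sim\alpha^{-1/2}$. This requires $\lambda_0$ to exceed a threshold which depends on the initial condition; see also the later account [3].

Let $w$ be the probability that a pattern is recalled in the reinforcement step. For the data of [1] our results are as follows.

a) Within the flow equations of [1], no bounded tuning of $\lambda$ alone improves the exponent $1/2$.

b) With both amplitudes tuned, the same rule reaches, from every initial condition,
$$\epsilon_g\simeq\frac{4L}{\pi w}\,\frac{{\rm e}^{m^2\eta^2/2}}{\alpha}.$$
No tuning gives a smaller coefficient.

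c) If the amplitudes depend on the student's local field, the factor $L$ disappears. For $w=1$ and every $L$ one comes arbitrarily close to
$$\epsilon_g\simeq0.88\ldots\,\frac{{\rm e}^{m^2\eta^2/2}}{\alpha}.$$
This is optimal among Hebb-type rules, including those that are told every label.

d) The convergence in b) and c) holds for the stochastic algorithm itself, uniformly in large $N$ and large $\alpha$. It extends to any bounded distribution of cluster centres, of which the student knows only the bound.

Several ingredients come from learning with a specific teacher, $L=1$. There an annealed perceptron rule gives a $1/\alpha$ law [5, 6], and clustered inputs were treated in [7]. The constant $0.88$ and the modulation function which we use are due to Kinouchi and Caticha [4], for isotropic data. Updating only in a shrinking band around the decision boundary is familiar from active learning [8]. Our association step acts as a reinforcement baseline in the sense of Williams [12].

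For $L>1$, Patel et al. [9] derive flow equations and optimal schedules for a related reward-driven perceptron with isotropic inputs. In learning from label proportions the feedback is the number of positive labels, rather than of errors. There the efficient algorithms of [10] for Gaussian halfspaces have sample bounds of order $N/\epsilon^2$ or larger. The general bound of [11] is of order $L/\epsilon$ times the complexity of the class, up to logarithms. Neither gives a sharp coefficient or a $1/\alpha$ law independent of $L$.

Section 2 defines the rules, Section 3 contains the convergence results, and Section 4 discusses them. The averages needed in the proofs are evaluated in the Appendix.

## 2 Learning rules for perceptrons with two tuned amplitudes

The teacher is a unit vector $B\in\mathbb R^N$ and answers $t={\rm sign}(B\cdot\xi)$. The patterns are independent copies of
$$\xi=g+\mu,\qquad g\sim\mathcal N(0,\mathbb 1_N),\qquad|\mu|\le m,$$
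where $\mu$ is independent of $g$ and has an otherwise arbitrary law. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For a unit vector $u$, the density of $u\cdot\xi$ at zero is
$$p(u)=\mathbb E\,\phi(u\cdot\mu)\in[\phi(m),\phi(0)].$$
We put $p=p(B)$. The averages in [1] correspond to $\mu=\pm m\mathbf C$ with equal probabilities, for which $p=\phi(m\eta)$.

Training period $q=0,1,\dots$ starts from weights $J^{(q,1)}=J_q$ and presents patterns $\xi_1,\dots,\xi_L$. The student has local fields $h_l=J^{(q,l)}\cdot\xi_l/|J_q|$ and answers $s_l={\rm sign}\,h_l$. Its only feedback is the fraction $e_q$ of wrong answers in the period. The two steps are:

I. *Association*, after each pattern:
$$J^{(q,l+1)}=J^{(q,l)}+\frac{|J_q|}{N}A_1(|h_l|)\,s_l\xi_l .\tag{1}$$

II. *Reinforcement*, after the period:
$$J_{q+1}=J^{(q,L+1)}-\frac{|J_q|}{N}\,Le_q\sum_{l=1}^Lr_lA_2(|h_l|)\,s_l\xi_l .\tag{2}$$

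The $r_l\in\{0,1\}$ are independent, with mean $w\in(0,1]$. As in [1],
$$\alpha=\frac{qL}{N},\qquad\epsilon_g=\frac1\pi\arccos\frac{B\cdot J_q}{|J_q|}.$$

We call the amplitudes *constant* if they do not depend on $h_l$; they may still change between periods. In that case (1), (2) is exactly the AR-Hebb rule of [1], with $a_1=|J_q|A_1/\sqrt N$, $a_2=L|J_q|A_2/\sqrt N$ and $\lambda=a_1/a_2$.

To define the tuning, put
$$b=\frac{N}{N+q}=\frac{L}{L+\alpha},\qquad\beta=N^{-2/5}b .$$
The student keeps two running averages, started anywhere in $[0,1]$ and updated after each period:
$$\hat e\leftarrow\hat e+\beta(e_q-\hat e),\qquad \tilde p\leftarrow\tilde p+\beta\left(\tfrac12N^{1/10}\,1\{|h_1|\le N^{-1/10}\}-\tilde p\right).\tag{3}$$
Let $\hat p$ be the point of $[\phi(m),1]$ nearest to $\tilde p$. Whenever constant amplitudes are used, they are tied by
$$A_1=w(L-1)\,\hat e\,A_2,\qquad\text{that is,}\qquad\lambda=w(1-1/L)\,\hat e .\tag{4}$$

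We consider three rules. Each has an efficiency $\kappa$, which defines a target angle and its estimate,
$$\vartheta=\frac{2b}{p\kappa},\qquad\hat\vartheta=\frac{2b}{\hat p\kappa}.$$
Fix constants $c_0,K,T$. A period is *fine* if $\hat e\le Kb\le1/K$, and *coarse* otherwise. In coarse periods all three rules use (4) with $A_2=c_0b$. In fine periods they differ:

- The **uniform rule** has $\kappa=w\sqrt{\pi/2}$. It uses (4) with $A_2=\sqrt{\pi/2}\,\hat\vartheta/L$, so its amplitudes are always constant.

- The **window rule** has $\kappa=Lw\sqrt{\pi/2}$. It uses
$$A_i(x)=\hat\vartheta\,\psi_i(x/\hat\vartheta)\,1\{x\le T\hat\vartheta\}\tag{5}$$
with $\psi_1=0$ and $\psi_2=\sqrt{\pi/2}$.

- The **modulated rule**, for $w=1$, has $\kappa=LI$. It uses (5) with $\psi_1=\phi/\Phi$ and $\psi_2=\phi/(\Phi\bar\Phi)$. Here
$$I=\int_{-\infty}^\infty\frac{\phi^2}{\Phi\bar\Phi}\,dx\approx1.81 .$$

Three remarks explain these choices.

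a) Errors on the other $L-1$ patterns give each pattern a spurious anti-Hebbian drift. Relation (4) makes the association step cancel it on average.

b) The last two rules give up the equal re-weighting of all answers. They use no extra feedback, since $h_l$ is the student's own field.

c) The weights change within a period, so the answers form a dependent sequence. This dependence is retained in Theorems 1 and 2.

## 3 Convergence behaviour of the tuned algorithms

We write $\epsilon=\epsilon(u)$ for the probability that the unit vector $u$ misclassifies a pattern. It lies between two constant multiples of $\epsilon_g$, by Lemmas 1 and 2 below.

### 3.1 Tuning of $\lambda$ alone

In this subsection only, we use the two-cluster data and the flow equations of [1], with $a_2=1$. Their variables are the overlaps $\mathcal R,\mathcal D,\mathcal Q$ of the student with the teacher, with $\mathbf C$ and with itself. Put $\varphi=2\Phi-1$, $z=m\mathcal D/\sqrt{\mathcal Q}$ and $\nu=\lambda-(1-1/L)\epsilon-1/(2L)$. With the averages from the appendix of [1] inserted, the equations read
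$$\dot{\mathcal R}=k_0\mathcal R+k_1+\eta k_2,\qquad\dot{\mathcal D}=k_0\mathcal D+\eta k_1+k_2,$$
$$\dot{\mathcal Q}=2(k_0\mathcal Q+k_1\mathcal R+k_2\mathcal D)+(\lambda-\epsilon)^2+\epsilon(1-\epsilon)/L,$$
where
$$k_0=\frac{2\nu\phi(z)}{\sqrt{\mathcal Q}},\qquad k_1=\frac{\phi(m\eta)}L,\qquad k_2=m\Big[\nu\varphi(z)+\frac{\varphi(m\eta)}{2L}\Big].$$

**Proposition.** *Let $m>0$ and $0<|\eta|<1$, and let the student start outside the plane of $B$ and $\mathbf C$. For every bounded measurable $\lambda(\alpha)$, every solution on $[0,\infty)$ satisfies $\limsup\sqrt\alpha\,\epsilon_g>0$.*

*Proof.* Suppose that $\sqrt\alpha\,\epsilon_g\to0$. Put
$$A_B=m\eta\varphi(m\eta)+2\phi(m\eta),\qquad A_C=m\varphi(m\eta)+2\eta\phi(m\eta).$$
Then $(\dot{\mathcal R},\dot{\mathcal D})=(\nu+\frac1{2L})(A_B,A_C)+O(\epsilon_g)$. Hence $A_C\mathcal R-A_B\mathcal D$ has derivative $O(\epsilon_g)$ and is $o(\sqrt\alpha)$. Its ratio to $\sqrt{\mathcal Q}$ tends to $m(1-\eta^2)\varphi(m\eta)\ne0$. So $\sqrt{\mathcal Q}=o(\sqrt\alpha)$ and $\mathcal Q\epsilon_g^2\to0$.

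The squared component of the student outside the plane,
$$\mathcal Q_\perp=\mathcal Q-\frac{\mathcal R^2-2\eta\mathcal R\mathcal D+\mathcal D^2}{1-\eta^2}\le\pi^2\mathcal Q\epsilon_g^2,$$
therefore tends to zero. On the other hand,
$$\dot{\mathcal Q}_\perp=2k_0\mathcal Q_\perp+(\lambda-\epsilon)^2+\epsilon(1-\epsilon)/L .$$
Thus $\mathcal Q_\perp$ stays positive. For large $\alpha$ it satisfies $\dot{\mathcal Q}_\perp\ge\sqrt{\mathcal Q_\perp/\mathcal Q}\,(c-C\sqrt{\mathcal Q_\perp})$ with constants $c,C>0$. It increases whenever it is small, which is a contradiction. ∎

### 3.2 Tuning of both amplitudes

**Theorem 1.** *Fix $L,w,m$, one of the three rules, and $\delta\in(0,1]$. Put*
$$\epsilon_*(\alpha)=\frac{2L}{\pi p\kappa\,\alpha}.$$
*There are $c_0,K$ depending only on $L,w,m$, and $T,N_0,C,c>0$ depending also on $\delta$, with the following property. For every $N\ge N_0$, every teacher, every law of $\mu$ and every $J_0\neq0$, there is an event $\Omega$ of probability at least $1-CN^{-4/5}$ such that, for all $q\ge1$,*
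$$\mathbb E\left[\Big(\frac{\epsilon_g}{\epsilon_*}-1-\delta\Big)_+^2\,1_\Omega\right]\le C\big(\alpha^{-c}+N^{-1/20}\big).\tag{6}$$

In particular, $\epsilon_g\le(1+2\delta)\epsilon_*$ with probability tending to one as $N$ and $\alpha$ grow, in any order. For the two-cluster data, $\alpha\epsilon_*{\rm e}^{-m^2\eta^2/2}$ takes the values
$$\frac{4L}{\pi w}\ \text{(uniform)},\qquad\frac4{\pi w}\ \text{(window)},\qquad\frac{2\sqrt{2\pi}}{\pi I}\approx0.88\ \text{(modulated)}.$$

We first fix the notation for one period. Brackets $\langle\cdot\rangle$ denote the average given the past, and a prime marks the value at the start of the next period. Constants $C,c$, and those in $O(\cdot)$, never depend on $N$, $q$, $B$, the law of $\mu$ or the state. Put
$$u=\frac{J_q}{|J_q|},\quad R=B\cdot u,\quad\theta=|u-B|,\quad d=Ru-B,\quad\sigma=|d| .$$
Then $d\perp u$, $\theta^2=2-2R$ and $\sigma^2=1-R^2=\theta^2(1-\theta^2/4)$. Further, let
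$$D=\hat e-\epsilon,\qquad S=\theta+b+|D| .$$
The period replaces $J_q$ by $|J_q|(u+\Delta)$, where
$$\Delta=\frac1N\sum_lf_l\xi_l,\qquad f_l=s_l\big[A_1(|h_l|)-Le_qr_lA_2(|h_l|)\big].$$
Let $f_l^0$ and $e^0$ be the values of $f_l$ and $e_q$ when all fields $h_l$ are replaced by the frozen fields $u\cdot\xi_l$. Finally, set
$$\Lambda=\sum_l\big\langle2f_l^0\,d\cdot\xi_l+R\,(f_l^0)^2\big\rangle .$$
The following three lemmas are proved in the Appendix.

**Lemma 1.** *The function $\epsilon(u)$ is Lipschitz on the unit sphere, uniformly in $N$. For each of the three rules, for $1\le j\le4$, and for any unit vector $n$ determined by the past,*
$$\langle|\Delta|^j\rangle\le C(b/\sqrt N)^jS,\qquad\langle|n\cdot\Delta|^j\rangle\le C(b/N)^jS,\qquad|\Lambda|\le CbS^2,$$
$$N\langle n\cdot\Delta\rangle=\sum_l\langle f^0_l\,n\cdot\xi_l\rangle+O(b^2N^{-1/2}),\qquad\langle e_q\rangle=\epsilon+O(bN^{-1/2}),$$
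$$N\langle|\Delta|^2\rangle=\sum_l\langle(f_l^0)^2\rangle+O(b^2SN^{-1/2}).$$

**Lemma 2.** *For constant amplitudes obeying (4), with $A_2=O(b)$,*
$$\Lambda=\Lambda_0+O\big(b|D|(\theta+b)\big),\qquad\Lambda_0=-2wLA_2G+RLA_2^2\Sigma .$$
*Here $G$ and $\Sigma$ are functions of $u$, with $\Sigma\ge w^2\epsilon^2$ and $\Sigma=wL\epsilon+O(\epsilon^2)$. With $\gamma=\phi(m+1)\bar\Phi(m+1)$,*
$$G\ge\gamma\theta^2,\quad\epsilon\ge\gamma\theta\quad\text{if }R\ge0;\qquad G\ge2\gamma-(m+2)|R|,\quad\epsilon\ge\gamma\quad\text{if }R\le0 .$$

**Lemma 3.** *Fix $C_3$. In a fine period with $b$ small, $\theta\le C_3b$ and $\sigma\ge\hat\vartheta$,*
$$\Lambda\le-p\kappa\hat\vartheta\Big[\sigma^2+\frac{\sigma^2-\hat\vartheta^2}{200}\Big]+\tau_Tb^3+C(b^4+b^2|D|),$$
*where $\tau_T$ depends only on $T,C_3,L,w,m$ and tends to zero as $T\to\infty$.*

*Proof of Theorem 1.* Throughout, $N$ is taken sufficiently large.

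**Step 1: a joint measure of the two errors.** We control the angle and the error of the running average together, through
$$V=\theta^2+N^{-1/2}D^2 .$$
Expanding $R'=(R+B\cdot\Delta)/|u+\Delta|$ gives
$$\theta'^2-\theta^2=2d\cdot\Delta+R|\Delta|^2+O\big((u\cdot\Delta)^2+(B\cdot\Delta)^2+|\Delta|^3\big),$$
and also $|\theta'^2-\theta^2|\le2|d\cdot\Delta|+C|\Delta|^2$. Both hold for all $\Delta$, being trivial for $|\Delta|\ge1/4$. By Lemma 1,
$$N\langle\theta'^2-\theta^2\rangle=\Lambda+O(b^2SN^{-1/2}).$$

Since $|\epsilon'-\epsilon|\le C|\Delta|$ and $|e_q-\hat e|^j\le e_q+\hat e$, equation (3) and Lemma 1 give
$$\langle D'-D\rangle=-\beta D+O(bSN^{-1/2}),\qquad\langle|D'-D|^j\rangle\le C\beta^jS\quad(1\le j\le4).$$
Hence
$$N^{1/2}\langle D'^2-D^2\rangle\le-2N^{1/10}bD^2+Cb|D|S+CN^{-3/10}b^2S .$$
The middle term is at most $\frac12N^{1/10}bD^2+CN^{-1/10}bS^2$. We obtain
$$N\langle V'-V\rangle\le\Lambda-N^{1/10}bD^2+CN^{-1/10}b(\theta+b)^2 .\tag{7}$$
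The same moment bounds give
$$N\langle(V'-V)^2\rangle\le C\Big[\frac{\theta^2b^2+b^4}{N}+D^2\beta^2+\beta^4\Big]S\le CN^{-4/5}b^2S^3 .\tag{8}$$

**Step 2: the drift of $V$.** Put
$$c_0=\frac{4(m+2)}{w\gamma^2},\qquad r_*=\frac{\gamma}{m+2},\qquad\omega=1\{|\hat p-p(u)|>N^{-1/20}\}.$$
We claim the following, for suitable $K$, $T$ and $b_0\le\min(1/2,K^{-2})$.

(i) Suppose $R\le0$, and either $b\ge1/2$ or $R\ge-r_*$. Then $N\langle V'-V\rangle\le-3bV$.

(ii) Suppose $b\le b_0$, $R\ge-r_*$ and $V\ge(1+\delta)\vartheta^2$. Then
$$N\langle V'-V\rangle\le-(2+\delta/300)\,bV+Cb^3\omega .$$

First let $|D|\ge N^{-1/40}(\theta+b)$. Then $V\le S^2\le4N^{1/20}D^2$ and $|\Lambda|\le CN^{1/20}bD^2$. The right side of (7) is therefore at most $-\frac12N^{1/10}bD^2\le-3bV$, which gives both claims. From now on we assume
$$|D|<N^{-1/40}(\theta+b).\tag{9}$$

*The case $R\le0$.* Take $K>2/\gamma$. Then $\hat e\ge\gamma-3N^{-1/40}>1/K$, so the period is coarse. By Lemma 2,
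$$\Lambda_0\le-wLc_0b\,\big[4\gamma-2(m+2)|R|+c_0bw\gamma^2|R|\big].$$
Under the hypothesis of (i) the bracket is at least $2\gamma$. As $wLc_0\gamma\ge8$, we get $\Lambda_0\le-16b\le-4b\theta^2$. By (9) the error terms are $O(N^{-1/40}b)$. This proves (i), and also (ii) for $R\le0$.

*Coarse periods with $R>0$ and $b\le b_0$.* Lemma 2 gives $\Lambda_0\le-16b\theta^2+C_1b^2\theta$. Since the period is coarse and $b\le K^{-2}$, (9) gives $Kb<\hat e\le C_2\theta+b$. The constants $C_1,C_2\ge1$ depend only on $L,w,m$. Take $K\ge1+C_1C_2$. Then $\theta\ge C_1b$, so $\Lambda_0\le-15b\theta^2$. The error terms are $O(N^{-1/40}b\theta^2)$, and again $N\langle V'-V\rangle\le-3bV$.

*Fine periods with $R>0$ and $b\le b_0$.* Here $\gamma\theta\le Kb+|D|$, so (9) gives $\theta\le C_3b$ with $C_3=2(K+1)/\gamma$. If $\omega=1$, claim (ii) follows from (7) and $|\Lambda|+bV\le Cb^3$. If $\omega=0$, then
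$$\hat p=p+O(b+N^{-1/20}),\qquad\sigma^2=V+O(b^4+N^{-1/2}b^2).$$
For small $b_0$ the hypothesis $V\ge(1+\delta)\vartheta^2$ thus implies $\sigma\ge\hat\vartheta$. It also implies $V-\vartheta^2\ge\delta V/2$. Since $p\kappa\vartheta=2b$, Lemma 3 and (7) give
$$N\langle V'-V\rangle\le-(2+\delta/200)\,bV+\big[\tau_T+C(b+N^{-1/40})\big]b^3 .$$
Now $b^2\le\kappa^2V$. Choosing first $T$ large, then $b_0$ small, then $N$ large proves (ii).

**Step 3: the initial condition is forgotten.** Let $\Omega$ be the event that $R\ge-r_*$ for all $q\ge N$. Let $M_q$ be the martingale part of $V_q$, with $M_0=0$. We have $S\le4$ and $\sum_qb^2/N\le2$. By (8) and Doob's inequality, $\sup_q|M_q|\le r_*/4$ with probability at least $1-CN^{-4/5}$. We show that this implies $\Omega$.

Put $V_*=2+r_*/2$. Note that $V>V_*$ implies $R<0$, and that $V\le2+2r_*$ implies $R\ge-r_*$.

Suppose $V_q>V_*$ for all $q\le N$. These periods have $b\ge1/2$, so by (i) each has drift at most $-3/N$. Then $V_N\le4+N^{-1/2}-3+r_*/4<2$, a contradiction. So $V\le V_*$ at some time $q\le N$.

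Suppose $V$ later exceeds $2+2r_*$, first at time $q_2$. Let $q_1<q_2$ be the last time with $V\le V_*$. The drift is at most $C/N$ at $q_1$ by (7), and it is negative strictly between $q_1$ and $q_2$ by (i). Hence $V_{q_2}\le V_*+C/N+r_*/2<2+2r_*$, again a contradiction.

**Step 4: the estimate of $p$.** The quantity averaged by $\tilde p$ in (3) has conditional variance at most $N^{1/10}$. Its conditional mean $p_N(u)$ is uniformly Lipschitz in $u$ and equals $p(u)+O(N^{-1/10})$. Thus $\tilde D=\tilde p-p_N(u)$ obeys
$$\tilde D'=(1-\beta)\tilde D+\beta\cdot(\text{centred term})+O(|\Delta|).$$
Using $(x+y)^2\le(1+\beta)x^2+2y^2/\beta$, we get
$$\mathbb E\tilde D'^2\le(1-\beta)\mathbb E\tilde D^2+2\beta^2N^{1/10}+\frac{Cb^2}{N\beta}\le(1-\beta)\mathbb E\tilde D^2+C\beta N^{-1/5}.$$
Also $\sum_{q<N}\beta\ge N^{3/5}/2$. So for all $q\ge N$ we have $\mathbb E\tilde D^2\le CN^{-1/5}$, and Chebyshev's inequality gives $\mathbb E\omega\le CN^{-1/10}$.

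**Step 5: the learning curve.** Put $X=V/\vartheta^2$ and $W=(X-1-\delta)_+$. Let $b\le b_0$ and $R\ge-r_*$. Since $\vartheta/\vartheta'=1+b/N$, claim (ii) gives, with $c=\delta/300$,
$$N\langle X'-X\rangle\le-cbX+Cb\omega\qquad\text{whenever }W>0 .$$
From (8) and $S^2\le CN^{1/2}(V+b^2)$ we get
$$N\langle(X'-X)^2\rangle\le CN^{-1/20}b\,(1+W^2).$$
We insert both into $W'^2\le W^2+2W(X'-X)+(X'-X)^2$ and obtain
$$N\langle W'^2-W^2\rangle\le-cbW^2+Cb\,(\omega+N^{-1/20}).$$

Let $\Omega_q\supset\Omega$ be the event that $R\ge-r_*$ at all times from $N$ to $q$, and let $\mathcal W_q=\mathbb E[W^2_q1_{\Omega_q}]$. By Step 4,
$$\mathcal W_{q+1}\le\Big(1-\frac c{N+q}\Big)\mathcal W_q+\frac{CN^{-1/20}}{N+q}.$$
At the first time with $b\le b_0$ we have $\mathcal W_q\le C$. Hence $\mathcal W_q\le C(b^c+N^{-1/20})$ from then on.

Finally, $\pi\epsilon_g=2\arcsin(\theta/2)\le\theta+\theta^2$ and $\vartheta\le\pi\epsilon_*$. With $b_0$ so small that $\vartheta\le\delta/4$,
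$$\epsilon_g/\epsilon_*\le\sqrt X+\vartheta X\le\tfrac12+(\tfrac12+\vartheta)X\le1+\delta+W .$$
This proves (6) for $b\le b_0$. For $b>b_0$ both $\alpha$ and $\epsilon_g/\epsilon_*$ are bounded, and (6) holds after enlarging $C$. ∎

### 3.3 Arbitrary tuning

Call a rule (1), (2) *admissible* if, for some constant $A$ independent of $N$ and $q$, the functions $A_1,A_2$ are bounded in modulus by $A$ and are $A$-Lipschitz on each of at most $A$ intervals partitioning $[0,\infty)$. They may be chosen at the start of each period in any way from the past, even with knowledge of $B$ and of the law of $\mu$.

Our three rules are admissible. For $L=w=1$ the class contains the rules with a specific teacher of the form $\Delta\propto F(th)\,t\xi$, with $F$ bounded and piecewise Lipschitz as above.

**Theorem 2.** *Let $J_0$ have a uniformly random direction, and let $q=\lfloor\alpha N/L\rfloor$. Every admissible rule satisfies*
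$$\liminf_{\alpha\to\infty}\ \liminf_{N\to\infty}\ p\,\alpha\,\mathbb E\epsilon_g\ \ge\ \frac{2L}{\pi\kappa}$$
*with $\kappa=LI$. If its amplitudes are constant in every period, the same holds with $\kappa=w\sqrt{\pi/2}$.*

By (6), the uniform rule attains the second bound. For $w=1$ the modulated rule approaches the first as $T\to\infty$.

The proof follows the variational idea of [4]. For $\sigma>0$ put $\zeta_l=d\cdot g_l/\sigma$. The next lemma is also proved in the Appendix.

**Lemma 4.** *For an admissible rule, the estimates of Lemma 1 hold with $b=S=1$. Moreover, with $\kappa$ as in Theorem 2,*
$$\langle f_l^0\zeta_l\rangle^2\le\big(p\kappa\sigma/L+C\sigma^2\big)\,\langle(f_l^0)^2\rangle .$$

*Proof of Theorem 2.* We follow the part of the student that lies outside the structured directions. Let $\Pi$ project onto the vectors orthogonal to $B$ and to all eigenvectors of $\mathbb E\mu\mu^{\sf T}$ with eigenvalue above $N^{-1/2}$. Its range has codimension at most $m^2\sqrt N+1$. Put
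$$v=|\Pi u|\le\sigma\le\pi\epsilon_g,\qquad k=\Pi u-v^2u .$$
Below, $o(1)$ refers to $N\to\infty$ and is uniform in the state.

Expanding $v'^2=|\Pi(u+\Delta)|^2/|u+\Delta|^2$ gives
$$v'^2-v^2=2k\cdot\Delta+|\Pi\Delta|^2-v^2|\Delta|^2+O\big((u\cdot\Delta)^2+(\Pi u\cdot\Delta)^2+|\Delta|^3\big).$$
The bound on the codimension gives $N\langle|\Delta-\Pi\Delta|^2\rangle=O(N^{-1/2})$. By Lemma 4, $N\langle(v'^2-v^2)^2\rangle=o(1)$ and
$$N\langle v'^2-v^2\rangle=\sum_l\big\langle2f^0_l\,k\cdot\xi_l+(1-v^2)(f_l^0)^2\big\rangle+o(1).\tag{10}$$

Let $0<v\le1/2$. Since $k\perp u$ and $k\cdot d=v^2R$, we can write $k=v^2R\,d/\sigma^2+k_\perp$ with $k_\perp$ orthogonal to $u$ and $B$. The variable $k_\perp\cdot g_l$ is centred and independent of $f_l^0$. Also $\langle(k\cdot\mu)^2\rangle^{1/2}\le mv^2+N^{-1/4}$. Lemma 4 and $v\le\sigma$ therefore give
$$|\langle f^0_l\,k\cdot\xi_l\rangle|\le\big(v^{3/2}\sqrt{p\kappa/L}+Cv^2\big)\langle(f^0_l)^2\rangle^{1/2}+o(1).$$
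Minimizing (10) over $\langle(f^0_l)^2\rangle$ yields
$$N\langle v'^2-v^2\rangle\ge-p\kappa v^3(1+C_4\sqrt v)-o(1).\tag{11}$$
This is clear for $v=0$, where $k=0$. It holds for $v>1/2$ after enlarging $C_4$, because (10) is bounded.

Define
$$\Psi(x)=\int_x^\infty\frac{dy}{y^2(1+C_4\sqrt y)} .$$
This function is convex and decreasing, satisfies $\Psi(x)\le1/x$, and has $x\Psi(x)\to1$ as $x\to0$. Fix $\rho>0$ and put $x=\sqrt{v^2+\rho^2}$. As a function of $v^2$, $\Psi(x)$ has first derivative $-1/[2x^3(1+C_4\sqrt x)]$ and a bounded second derivative. So (11) gives
$$N\langle\Psi(x')-\Psi(x)\rangle\le p\kappa/2+o(1).$$
Initially $v\to1$ in probability. Summing over the periods and using Jensen's inequality, we get
$$\Psi(\pi\,\mathbb E\epsilon_g+\rho)\le1+\frac{p\kappa\alpha}{2L}+o(1).$$
Now let $N\to\infty$, $\rho\to0$ and $\alpha\to\infty$, in this order, recalling that $\phi(m)\le p\le\phi(0)$. ∎

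## 4 Summary and Discussion

The exponent $1/2$ and the threshold found in [1] belong to the particular tuning used there. With $a_2$ fixed, the effective learning rate falls only through the growth of $|J|$. The Proposition shows that, for structured data, $|J|$ cannot grow fast while the student stays close to the teacher. Once $a_2$ is annealed as well, association is free to cancel the bias of the unspecific signal. The AR-Hebb rule then learns as $1/\alpha$ from any starting point.

Equal re-weighting of all answers costs exactly the factor $L/w$ relative to the optimally annealed perceptron rule. The factor $L$ is not forced by the feedback. Late in learning, a period rarely contains more than one pattern near the decision boundary, so the student's own field shows which answer an error belongs to. The modulated rule uses this, and its two steps then add up to the weight function of [4].

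The results have limits. The period length $L$ is fixed, and the onset of the asymptotic regime depends on $L$, $w$ and $m$. There is thus no conflict with the lower bound of [11], which concerns bags of size at least of order $1/\epsilon$. The constant $N_0$ is large, and we have not optimized the exponents in (6). Theorem 2 concerns rules of the form (1), (2) in the thermodynamic limit, and does not cover learners that store their examples. Ising patterns and multi-layer networks are not treated.

## 5 Appendix

### 5.1 Expectation values

**Proof of Lemma 1.** Write $u-B=\theta n_1$ with $|n_1|=1$, and set
$$Y=1+\sum_l\big(|u\cdot\xi_l|+|n\cdot\xi_l|+|n_1\cdot\xi_l|\big)+N^{-1/2}\sum_{l,l'}|\xi_l\cdot\xi_{l'}-N\delta_{ll'}| .$$
Every moment of $Y$ is bounded uniformly in $N$. We first show that, for all real $a$, all $\rho>0$ and each fixed $j\ge0$,
$$\big\langle Y^j\,1\{|u\cdot\xi_l-a|\le\rho Y\}\big\rangle\le C\rho .\tag{12}$$

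Let $z=u\cdot g_l$, and let $Y_0$ be $Y$ with $\xi_l$ replaced by $\xi_l-zu$. Then $Y_0$ has bounded moments and $Y\le CY_0(1+z^2)$. The standard normal variable $z$ is independent of the pair formed by $Y_0$ and $a_0=a-u\cdot\mu_l$. Condition on this pair. On $i\le|z|<i+1$, the event in (12) confines $z$ to an interval around $a_0$ of length $C\rho Y_0(1+i^2)$, and the density of $z$ is at most $\phi(i)$. So the left side of (12) is at most
$$C\rho\,\langle Y_0^{j+1}\rangle\sum_{i\ge0}(1+i^2)^{j+1}\phi(i)\le C\rho .$$

Two unit vectors $u,\tilde u$ can disagree on $\xi$ only if $|u\cdot\xi|\le|(u-\tilde u)\cdot\xi|$. Thus (12), with $n$ parallel to $u-\tilde u$, shows that $\epsilon$ is Lipschitz. In particular $\epsilon\le C\theta$ and $\hat e\le CS$.

All amplitudes are $O(b)$. Hence $|f_l|,|f^0_l|\le Cb$ and
$$|h_l-u\cdot\xi_l|\le CbN^{-1/2}Y .$$
Consider three events:

- $E_1$: some $u\cdot\xi_l$ lies within this distance of $0$ or of $\pm T\hat\vartheta$;
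- $E_2$: some $|u\cdot\xi_l|\le T\hat\vartheta$;
- $E_3$: some $|u\cdot\xi_l|\le\theta Y$.

By (12), their probabilities weighted with $Y^j$ are $O(bN^{-1/2})$, $O(b)$ and $O(\theta)$ respectively.

Outside $E_1$ all answers agree with the frozen ones, so $e_q=e^0$. This gives the estimate of $\langle e_q\rangle$. The amplitudes (5) are uniformly Lipschitz on their support, so outside $E_1$ we also have $|f_l-f_l^0|\le CbN^{-1/2}Y1_{E_2}$. Outside $E_2\cup E_3$ we have $e^0=0$ and $|f^0_l|\le Cb\hat e$. Consequently
$$\langle Y^j|f_l-f^0_l|\rangle\le Cb^2N^{-1/2},\qquad\langle Y^j(|f_l|+|f_l^0|)\rangle\le CbS .$$
The remaining claims follow from these two bounds together with
$$|n\cdot\xi_l|\le Y,\qquad|\xi_l|\le C\sqrt N\,Y,\qquad N|\Delta|^2=\big(1+O(N^{-1/2}Y)\big)\sum_lf_l^2 .\qquad∎$$

For a single pattern we now write $h=u\cdot\xi$, $s={\rm sign}\,h$ and
$$Z=d\cdot\xi=\sigma\zeta+d\cdot\mu ,$$
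where $\zeta$ is standard normal and independent of $(h,\mu)$. Since $B\cdot\xi=Rh-Z$, the error indicator is $\chi=1\{sZ>R|h|\}$. Moreover, $Le^0=\sum_l\chi_l$ is a sum of independent terms.

**Proof of Lemma 2.** Put
$$G=\langle sZ\chi\rangle,\qquad\Sigma=\big\langle(w(L-1)\epsilon-Le^0r_1)^2\big\rangle .$$
By independence of the patterns and by (4),
$$\langle f^0_lZ_l\rangle=wA_2\big[(L-1)D\langle sZ\rangle-G\big],\qquad\langle(f_l^0)^2\rangle=A_2^2\,\big(\Sigma+O(|D|)\big).$$
As $\langle sZ\rangle=O(\theta)$, this gives the formula for $\Lambda$. The variable squared in $\Sigma$ has mean $-w\epsilon$, and $Le^0$ is binomial. Both statements about $\Sigma$ follow.

The event $\{|h|<\sigma,\ s\zeta>m+1\}$ has probability at least $2\gamma\sigma$. On it $sZ>\sigma$ and $\chi=1$.

For $R\ge0$ we have $sZ\chi\ge0$ and $\sigma^2\ge\theta^2/2$. Hence $G\ge\gamma\theta^2$ and $\epsilon\ge\gamma\theta$.

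For $R\le0$ we have $sZ\chi\ge-|R||h|$. Hence
$$G\ge2\gamma(1-R^2)-(m+1)|R|\ge2\gamma-(m+2)|R| .$$
In this case $s\zeta>m$ already forces an error, so $\epsilon\ge\bar\Phi(m)\ge\gamma$. ∎

### 5.2 Asymptotic coefficients

**Proof of Lemma 3.** Let $\langle\cdot\rangle_0$ be the average over $(\zeta,\mu)$ with the law of $\mu$ reweighted by $\phi(B\cdot\mu)/p$. Put $y=|Z|/\hat\vartheta$.

Given $(\zeta,\mu)$, the density of $h$ is $\phi(B\cdot\mu)+O(|h|+b)$. An error occurs when $h$ lies between $0$ and $Z/R$, and $R=1-O(b^2)$. Therefore
$$\epsilon=p\hat\vartheta\langle y\rangle_0+O(b^2),\qquad G=p\hat\vartheta^2\langle y^2\rangle_0+O(b^3).$$
For the uniform rule, Lemma 2 now gives
$$\Lambda=p\kappa\hat\vartheta^3\big\langle\sqrt{\pi/2}\,y-2y^2\big\rangle_0+O(b^4+b^2|D|).\tag{13}$$

For the rules (5), $f_l^0$ vanishes unless $|u\cdot\xi_l|\le T\hat\vartheta$, an event of probability $O(b)$ given $Z_l$. An error on another pattern is independent of $\xi_l$ and has probability $O(b)$. Replacing $Le^0$ by $\chi_l$ in $f_l^0$ thus changes $\Lambda$ by $O(b^4)$. The term $\psi_1sZ$ cancels between $h$ and $-h$ to the same order. Integrating over $x=|h|/\hat\vartheta$ gives
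$$\Lambda=Lp\hat\vartheta^3\langle\Gamma_T(y)\rangle_0+O(b^4),$$
$$\Gamma_T(y)=2\int_0^T\psi_1^2\,dx+w\int_0^{\min(y,T)}\psi_2\,(\psi_2-2\psi_1-2y)\,dx .$$
Here $\psi_1$ is bounded and square integrable on $[0,\infty)$, and $\psi_2$ grows at most linearly. Also $y\le C(1+|\zeta|)$ with $C$ independent of $T$. Replacing $\Gamma_T$ by $\Gamma=\Gamma_\infty$ therefore costs at most $\tau_Tb^3$, with $\tau_T\to0$. For the window rule the resulting main term is again that of (13).

It remains to bound the main terms. Condition on $\mu$, so that $y=|a\zeta+z|$ with $a=\sigma/\hat\vartheta\ge1$ and $z$ fixed.

*Uniform and window rules.* The function $z\mapsto\mathbb E|a\zeta+z|$ is even, with second derivative $2\phi(z/a)/a$. Hence $\sqrt{\pi/2}\,\mathbb Ey\le a+z^2/(2a)$. Since $\mathbb Ey^2=a^2+z^2$,
$$\mathbb E\big[\sqrt{\pi/2}\,y-2y^2\big]\le a-2a^2\le-a^2-\tfrac12(a^2-1),$$
which is more than is needed.

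*Modulated rule.* We use two classical facts.

- The function $H=\phi/\bar\Phi$ is convex on $\mathbb R$, with $0<H'<1$ (Sampford [13]).
- For all real $x$, $4\Phi(x)\bar\Phi(x)\ge{\rm e}^{-2x^2/\pi}$ (Pólya [14]).

The second gives
$$I\le\frac2\pi\int_{-\infty}^\infty{\rm e}^{-(1-2/\pi)x^2}dx=\frac2{\sqrt{\pi-2}}<1.872 .$$
We have $\psi_1(x)=H(-x)$ and $\psi_2(x)=H(x)+H(-x)$, with $H(0)=\sqrt{2/\pi}$ and $H'(0)=2/\pi$. So the first fact gives, for $x\ge0$,
$$\psi_2\ge2\sqrt{2/\pi},\qquad\psi_2-2\psi_1=H(x)-H(-x)\le(1+2/\pi)\,x .$$
It follows that
$$\frac{d\Gamma}{dy}=\psi_2(y)\big[\psi_2(y)-2\psi_1(y)-2y\big]-2\int_0^y\psi_2\,dx\le-2c_*y,$$
where $c_*=\sqrt{2/\pi}\,(3-2/\pi)>1.885>1.005\,I$.

The identity $\psi_1^2+\bar\Phi\,\psi_2(\psi_2-2\psi_1)=\phi\,\psi_2$ yields
$$\mathbb E\,\Gamma(|\zeta|)=2\int_0^\infty\big[\psi_1^2+\bar\Phi\,\psi_2(\psi_2-2\psi_1)-2\phi\,\psi_2\big]dx=-I .$$
The function $\Gamma(y)+c_*y^2$ is non-increasing. The variable $y$ is stochastically larger than $|\zeta|$, and $\mathbb Ey^2\ge a^2$. Hence
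$$\mathbb E\,\Gamma(y)\le-I-c_*(a^2-1)\le-I\Big[a^2+\frac{a^2-1}{200}\Big].$$
Since $\kappa=LI$, the lemma follows. ∎

**Proof of Lemma 4.** The proof of Lemma 1 applies with $b=S=1$. One defines $E_1$ using $0$ and all break points of the amplitudes, with both signs, and takes $E_2$ to be the sure event.

The second assertion follows from the Cauchy–Schwarz inequality when $\sigma$ is bounded away from zero. So let $\sigma$ be small. The teacher's answer is
$$t={\rm sign}(x-\zeta),\qquad x=\frac{Rh-d\cdot\mu}{\sigma}.$$
Given $\mu$, the variable $\sigma x$ is normal with mean $B\cdot\mu$ and variance $1-\sigma^2$. Hence $x$ has density
$$p\sigma+O\big(\sigma^2(1+|x|)\big).\tag{14}$$

The quantity $f_l^0$ depends on $\zeta_l$ only through $t_l$. Given $(h,\mu)$, the conditional mean $\mathbb E[\zeta\mid h,\mu,t]$ equals $-\phi(x)/\Phi(x)$ with probability $\Phi(x)$, and $\phi(x)/\bar\Phi(x)$ otherwise. By Cauchy–Schwarz and (14),
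$$\langle f_l^0\zeta_l\rangle^2\le\langle(f_l^0)^2\rangle\Big\langle\frac{\phi(x)^2}{\Phi(x)\bar\Phi(x)}\Big\rangle\le(pI\sigma+C\sigma^2)\,\langle(f_l^0)^2\rangle .$$
This is the claim for $\kappa=LI$.

For constant amplitudes we use $\langle s\zeta\rangle=0$ and $s\chi=(s-t)/2$. They give
$$\langle f^0_l\zeta_l\rangle=\tfrac12wA_2\langle t\zeta\rangle=-wA_2\langle\phi(x)\rangle=-wA_2\big(p\sigma+O(\sigma^2)\big).$$
Whatever the value of $A_1$,
$$\langle(f_l^0)^2\rangle\ge A_2^2\,{\rm Var}(Le^0r_l)\ge A_2^2\,wL\,\epsilon(1-\epsilon).$$
Since $s$ is determined by $h$, both $\epsilon$ and $1-\epsilon$ are at least
$$\langle\bar\Phi(|x|)\rangle=\sqrt{2/\pi}\,p\sigma+O(\sigma^2).$$
The last three displays give the claim for $\kappa=w\sqrt{\pi/2}$. ∎
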